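# A Tiered CAKE: Optimal Error Exponents for Kernel Selection under Bounded Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive execution engine uses noisy timings of earlier data to decide which implementation ("kernel") of an operator to run next. Zhao and Marcus showed that their system CAKE chooses wrongly with probability $O(1/n)$ after $n$ records when the noise has bounded variance, and with exponentially small probability when the noise is sub-Gaussian. We present TIER, a selection rule whose error is exponentially small under bounded variance alone. It needs no bandwidth and no knowledge of the latency gap, and its guarantee covers adaptively collected histories. For both noise models, we characterize exactly which error exponents, as functions of the gap, any rule can attain. For small gaps in $d$ feature dimensions, not knowing the gap costs a factor of exactly $2^d$ in history size, and TIER pays no more. We also give a test for ending exploration whose worst-case expected number of records has the optimal leading constant at every gap.

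## 1 Introduction

A filter or a sort can usually be implemented by several equivalent kernels, and the fastest one changes from one morsel of data to the next. CAKE, introduced by Zhao and Marcus [1], learns this choice online. It occasionally times every kernel on the same morsel and stores the result. For a new morsel with features $q$, it compares locally weighted averages of the stored timings.

The main theorem of [1], *Selection Consistency*, assumes that mean latencies are $L$-Lipschitz, that the best kernel at $q$ leads by a gap $\Delta$, and that the noise has variance at most $\sigma^2$. It bounds the probability of a wrong choice by
$$\frac{4\sigma^2}{(\Delta-\mathrm{bias})^2\,N_{\rm eff}(q)}=O(1/n),$$
where $N_{\rm eff}$ is an effective sample size and the bias is of the order of the bandwidth. Exponential decay is obtained only for sub-Gaussian noise.

How small can this probability be made under the same three assumptions? Earlier work gives partial answers. Median-of-means regression gives exponential decay under bounded variance, with constants that are loose by a factor exponential in the dimension [2]. Exact exponents are known for a margin prescribed in advance, either with Gaussian noise [4] or with no features at all [3]. A full answer faces two difficulties.

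**Challenge 1: Outliers.** One stalled measurement can reverse a weighted average. We show that the worst-case error of CAKE's estimator really is of order $1/n$, so a different rule is needed. The rule must also tolerate a history whose contents depend on earlier timings.

**Challenge 2: The unknown gap.** The gap determines both how far from $q$ to look and how strongly to damp outliers. A rule tuned for one gap can converge to the wrong kernel at a smaller one.

Our rule, TIER (Tournament Inference with Exponential Rates), lets each kernel claim victory by several margins, called *tiers*, and tests these claims against each other. For $K$ kernels and $n\ge\Delta/(2\sigma)$ i.i.d. records with features distributed as $X$, it satisfies
$$\Pr(\text{wrong kernel})\le (K-1)\,n^2e^{\Delta/(2\sigma)}\left(\mathbb E\left[\Big(1+\frac{(\Delta-4L\|X-q\|)_+^2}{4\sigma^2}\Big)^{-1/2}\right]\right)^{n}.$$
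TIER knows $L$ and $\sigma$, but neither $\Delta$ nor the law of $X$.

Our contributions are the following.

- We prove **exponential selection consistency under bounded variance**, with a finite-sample, time-uniform bound for adaptive histories (Theorem 1).
- We give a **necessary and sufficient condition** for a function of the gap to be an attainable error exponent (Theorem 3).
- We show that no consistent rule beats TIER's exponent by more than a factor $1+\Delta^2/(4\sigma^2)$, and that the **price of an unknown small gap is exactly $2^d$** (Theorem 4).
- We give an **exploitation test** with an asymptotically optimal number of records at every gap (Theorems 2 and 5).
- We show that without bounds on $L$ and $\sigma$, exponential decay is impossible but every subexponential rate is attainable (Proposition 2).

Section 2 sets up the model and Section 3 presents and analyzes TIER. Section 4 establishes optimality. Section 5 discusses earlier work, and Section 6 concludes.

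## 2 System Model

We keep the smoothness, separation and noise assumptions of [1].

**Kernels and contexts.** There are $K\ge2$ kernels. Contexts (feature vectors) lie in a metric space $(\mathcal X,\rho)$. Kernel $k$ has mean latency $f_k$, with $|f_k(x)-f_k(x')|\le L\rho(x,x')$. We fix a query context $q$ whose best kernel $k^\star$ has gap
$$\Delta=\min_{k\ne k^\star}f_k(q)-f_{k^\star}(q)>0.$$

**History.** Record $i$ consists of a context $x_i$ and timings $y_{i,k}=f_k(x_i)+\varepsilon_{i,k}$ for all $k$. Let $\mathcal F_i$ denote the information available after record $i$. The context $x_i$ may depend arbitrarily on $\mathcal F_{i-1}$ and on fresh randomness. This covers a buffer like CAKE's, where earlier timings decide which morsels are recorded. If the buffer stops growing, all sums below are frozen.

**Noise.** Given $(\mathcal F_{i-1},x_i)$, each $\varepsilon_{i,k}$ has mean zero. We treat two models in parallel:

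- **(V)** its conditional variance is at most $\sigma^2$;
- **(G)** its conditional moment generating function is at most $e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$.

Timings of different kernels on one morsel may be arbitrarily dependent.

**Normalization.** Write $a_+=\max(a,0)$, and put
$$\gamma=\frac{\Delta}{2\sigma},\qquad b(x)=\frac{L\rho(x,q)}{\sigma},\qquad D_h(x)=(h-2b(x))_+,\qquad z_i^{jk}=\frac{y_{i,k}-y_{i,j}}{2\sigma}.$$
By convexity, the noise in $z_i^{jk}$ satisfies the same model with $\sigma=1$. By the Lipschitz condition,
$$\mathbb E[z_i^{k^\star k}\mid\mathcal F_{i-1},x_i]\ge\gamma-b(x_i)\qquad(k\ne k^\star).\tag{1}$$

**Error exponents.** To compare rules we use i.i.d. records whose contexts have a law $\mu$ with $q$ in its support. Let $\mathcal P_\gamma$ be the set of record distributions that satisfy the model with normalized gap at least $\gamma$. A *rule* is a sequence of possibly randomized choices $\hat k_n$, each based on $n$ records. Its *exponent* is
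$$\mathcal E(\gamma)=\liminf_{n\to\infty}-\frac1n\log\sup_{P\in\mathcal P_\gamma}P^n(\hat k_n\ne k^\star).$$
A rule is *consistent* if its error tends to zero on every instance with a positive gap.

## 3 TIER

Section 3.1 lists the ingredients of the rule. Section 3.2 gives the selection algorithm and its error bound, and Section 3.3 decides when exploration may stop.

### 3.1 Interface

The developer supplies $L$, $\sigma$ and a finite set of tiers $\Theta\subset(0,\infty)$. Throughout, $t=1-s$ and $u=\operatorname{arsinh}(D/2)$. The noise model determines four functions.

| | (V) | (G) |
|---|---|---|
| $\ell(m)$ | $\tfrac12\log(1+m^2)$ | $m^2/2$ |
| $g(m)$ | $m/\sqrt{1+m^2}$ | $m$ |
| $C_s(D)$ | $\log\cosh u-\log\cosh((s-t)u)$ | $stD^2/2$ |
| $\mathrm{kl}(D)$ | $2u\tanh u$ | $D^2/2$ |

In both models, for $s\in[0,1]$,
$$0\le C_s(D)=C_t(D)\le C_{1/2}(D)=\ell(D/2),\qquad \mathrm{kl}(D)=\partial_sC_s(D)\big|_{s=0}\le D^2/2.\tag{2}$$
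Our bounds are expressed through
$$E_{\rm T}(\gamma)=-\log\!\int\! e^{-\ell(D_\gamma)}d\mu,\qquad \Lambda_s(h)=-\log\!\int\! e^{-C_s(D_h)}d\mu,\qquad E_{\rm KL}(h)=\int\!\mathrm{kl}(D_h)\,d\mu .$$
These are positive for $\gamma,h>0$ and $0<s<1$. Since $D_h\le h$, dominated convergence shows that $E_{\rm KL}$ is continuous and that $\Lambda_s(h)/s\to E_{\rm KL}(h)$ as $s\downarrow0$.

**Scores.** Each timing difference is passed through a score $\phi_{s,D}$, where $0<s<1$. Set $\phi_{s,0}=0$. Under (G), set $\phi_{s,D}(z)=Dz$.

Under (V), for $D>0$ and $0<r<1$, let $\kappa_r=\sinh(2ru)/(r\sinh 2u)$. By strict convexity of $\sinh$ on $[0,\infty)$, we have $0<\kappa_r<1$. Define
$$\begin{aligned}
Q_+(y)&=\cosh(2su)-y\sinh(2su)+\tfrac12\big(\cosh(2su)-\kappa_t\big)(y^2-1),\\
Q_-(y)&=\cosh(2tu)+y\sinh(2tu)+\tfrac12\big(\cosh(2tu)-\kappa_s\big)(y^2-1).
\end{aligned}$$
The leading coefficients are positive, and the discriminants are $\kappa_t^2-1$ and $\kappa_s^2-1$. Hence both quadratics are positive everywhere. Their minimizers satisfy $y_-<0<y_+$. Let $\tilde y$ be $z/\cosh u$ clipped to $[y_-,y_+]$, and set
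$$\phi_{s,D}(z)=\log\frac{Q_-(\tilde y)}{Q_+(\tilde y)}.$$
This score is bounded and nondecreasing in $z$.

### 3.2 Core Selection Algorithm

A *claim* $(k,\theta)$ asserts that kernel $k$ is best at $q$ with normalized gap at least $\theta$. Claims of different kernels contradict each other. They can be tested on the records close enough to $q$ for the contradiction to survive the Lipschitz drift, so each pair of claims determines its own neighborhood.

Each tier $\theta$ has a *budget* $J_\theta(x)$, the error exponent that a record at $x$ should earn for it. Each ordered pair of tiers has a *tilt* $s(\theta,\theta')\in(0,1)$. The defaults are
$$J_\theta(x)=\ell(D_\theta(x)),\qquad s(\theta,\theta')=\frac{g(\theta)}{g(\theta)+g(\theta')}.\tag{3}$$
Write $I_n(\theta)=\sum_{i\le n}J_\theta(x_i)$.

> **Algorithm 1: TIER**
>
> **Input:** query $q$, records $1,\dots,n$, constants $L,\sigma$, tiers $\Theta$. **Output:** kernel $\hat k_n$.
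>
> 1. Start with all claims in $\{1,\dots,K\}\times\Theta$.
> 2. While there remain claims $(j,\theta)$ and $(k,\theta')$ with $j<k$, take any such pair. With $s=s(\theta,\theta')$, compute
> $$T_n=\sum_{i\le n}\phi_{s,\,D_{\theta+\theta'}(x_i)}\Big(z_i^{jk}-\frac{\theta-\theta'}2\Big)+I_n(\theta)-I_n(\theta').$$
> Delete $(k,\theta')$ if $T_n>0$. Otherwise delete $(j,\theta)$.
> 3. Return the only kernel that still has a claim.

The algorithm holds fewer than $K|\Theta|$ duels, each taking one pass over the history.

**Theorem 1 (Exponential Selection Consistency).** *Assume (V) or (G), and run TIER with the defaults (3).*

*(a) For every adaptive history, every tier $\theta\le\gamma$ and every $a\ge0$,*
$$\Pr\big(\exists n:\ \hat k_n\ne k^\star\text{ and }I_n(\theta)\ge a\big)\le(K-1)\,|\Theta|\,e^{-a}.\tag{4}$$

*(b) For i.i.d. records and $\Theta=\{1/N,2/N,\dots,N\}$ with an integer $N\ge\gamma$,*
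$$\Pr(\hat k_n\ne k^\star)\le(K-1)N^2\exp\big\{-n\,[E_{\rm T}(\gamma)-\gamma/N]\big\}.$$

Taking $N=n$ gives the bound in the introduction. Any choice $N\le n$ that tends to infinity, however slowly, gives $\mathcal E(\gamma)\ge E_{\rm T}(\gamma)$ for all $\gamma>0$ at once.

The proof uses three lemmas. The first bounds the contribution of one record.

**Lemma 1.** *Let $0<s<1$ and $D>0$, and let $Z-\mathbb EZ$ satisfy the noise model with $\sigma=1$. If $\mathbb EZ\ge D/2$, then $\mathbb Ee^{-s\phi_{s,D}(Z)}\le e^{-C_s(D)}$. If $\mathbb EZ\le-D/2$, then $\mathbb Ee^{t\phi_{s,D}(Z)}\le e^{-C_s(D)}$.*

*Proof.* The score is nondecreasing, so by shifting $Z$ we may assume $\mathbb EZ=\pm D/2$. Under (G), $\mathbb Ee^{-sDZ}\le e^{-sD^2/2+s^2D^2/2}=e^{-stD^2/2}$, and the second bound is symmetric.

Under (V), let $F=t\log Q_++s\log Q_-$. Substitution gives
$$Q_+(\pm1)=e^{\mp2su},\quad Q_+'(\pm1)=\pm(e^{\mp2su}-\kappa_t),\quad Q_-(\pm1)=e^{\pm2tu},\quad Q_-'(\pm1)=\pm(e^{\pm2tu}-\kappa_s).$$
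Hence $F(\pm1)=0$. The addition formula for $\sinh$ gives
$$\pm F'(\pm1)=1-\frac{\sinh(2tu)e^{\pm2su}+\sinh(2su)e^{\mp2tu}}{\sinh2u}=0.$$
By Rolle's theorem, $F'$ has a third zero $y_0\in(-1,1)$. The function $F'Q_+Q_-$ is a cubic with positive leading coefficient, so $F'$ has the sign of $(y+1)(y-y_0)(y-1)$. Therefore $F\ge0$ on $\mathbb R$.

Put $Y=Z/\cosh u$, and let $\tilde Y$ be its clipped value. Clipping moves $Y$ toward both minimizers, so
$$e^{-s\phi_{s,D}(Z)}=Q_+(\tilde Y)e^{-F(\tilde Y)}\le Q_+(Y),\qquad e^{t\phi_{s,D}(Z)}=Q_-(\tilde Y)e^{-F(\tilde Y)}\le Q_-(Y).$$
If $\mathbb EZ=D/2=\sinh u$, then $\mathbb EY=\tanh u$ and $\mathbb EY^2\le1$. Thus
$$\mathbb EQ_+(Y)\le\cosh(2su)-\tanh u\,\sinh(2su)=\frac{\cosh((s-t)u)}{\cosh u}=e^{-C_s(D)}.$$
The computation for $Q_-$ is the same with $s$ and $t$ exchanged. ∎

A duel must use one tilt for all of its records, although they lie at different distances from $q$. The second lemma shows that the default tilt pays both budgets at every distance.

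**Lemma 2.** *Let $\theta,\theta'>0$, and let $s=s(\theta,\theta')$ be as in (3). For every $c\ge0$,*
$$C_s\big((\theta+\theta'-c)_+\big)\ge t\,\ell\big((\theta-c)_+\big)+s\,\ell\big((\theta'-c)_+\big).$$

*Proof.* For $\lambda\in[0,1]$, define $m,m'$ by $g(m)=\lambda g(\theta)$ and $g(m')=\lambda g(\theta')$. Put
$$H(\lambda)=C_s(m+m')-t\,\ell(m)-s\,\ell(m').$$
It suffices to show $H\ge0$. Indeed, by continuity some $\lambda$ gives $m+m'=(\theta+\theta'-c)_+$. Since $m\le\theta$ and $m'\le\theta'$, this forces $m\ge(\theta-c)_+$ and $m'\ge(\theta'-c)_+$, and $\ell$ is increasing.

Under (G), $m=s(m+m')$ and $m'=t(m+m')$, so $H\equiv0$.

Under (V), assume by symmetry that $\theta\ge\theta'$. As $H(0)=0$, it is enough to show $\dot H\ge0$ for $\lambda>0$, where a dot denotes $\lambda\,d/d\lambda$. Put
$$v=s-t,\quad S=\frac{m+m'}2=\sinh u,\quad \omega=\frac{m-m'}{m+m'},\quad \beta=\frac{\omega^2S^2}{1+S^2},\quad \chi=\frac{v\tanh(vu)}{\tanh u}.$$
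We have $\dot m=m(1+m^2)$, and likewise for $m'$. It follows that $\dot S=S(1+S^2)(1+3\beta)$. The dotted derivative of $C_s(m+m')$ is therefore
$$(\tanh u-v\tanh(vu))\,\dot S/\cosh u=(1-\chi)(1+3\beta)S^2.$$
That of $t\ell(m)+s\ell(m')$ is $tm^2+sm'^2=S^2(1+\omega^2-2v\omega)$. Hence
$$\dot H/S^2=(1-\chi)(1+3\beta)-(1-v^2)-(\omega-v)^2.\tag{5}$$

Write $m=\sinh(p+r)$ and $m'=\sinh(p-r)$ with $0\le r<p$. Let $A=\cosh^2r$ and $B=\cosh^2p$, so that $1\le A<B$. Since $g(\sinh x)=\tanh x$, we have $v=\sinh2r/\sinh2p$. Also $S=\sinh p\cosh r$ and $\omega S=\cosh p\sinh r$. Therefore
$$S^2=A(B-1),\qquad \omega^2S^2=B(A-1),\qquad v=\omega A/B.\tag{6}$$
In particular, $0\le v\le\omega<1$.

*Case $\beta\ge1/3$.* Since $\chi\le v$, the first term of (5) is at least $2(1-v)=(1-v^2)+(1-v)^2$. Thus $\dot H\ge0$.

*Case $\beta<1/3$.* By (6), $\beta=B(A-1)/(1+AB-A)\ge(A-1)/A$. So $A<3/2$, and $A^2\le A+B$. Multiplying the last inequality by $B-A$ gives $A^2(1+B-A)\le B^2$. As $1+B-A=1+S^2-\omega^2S^2$, we obtain
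$$v^2S^2=\frac{\omega^2S^2A^2}{B^2}\le\frac{\omega^2S^2}{1+B-A}=\frac\beta{1-\beta}.$$
Convexity gives $\sinh(vu)\le vS$, so
$$\chi\le v^2\sqrt{\frac{1+S^2}{1+v^2S^2}}\le v^2\,\frac{1+S^2}{1+v^2S^2}.$$
Combining the last two displays,
$$1-\chi\ge\frac{1-v^2}{1+v^2S^2}\ge(1-v^2)(1-\beta).$$
Next, $\omega-v\le\omega(1-v^2)$, because $\omega v\le1$. Also, since $S^2\ge B-1$,
$$\omega-v=\omega(1-A/B)\le\omega(1-1/B)\le\omega S^2/(1+S^2).$$
Multiplying these two bounds gives $(\omega-v)^2\le(1-v^2)\beta$. Substituting into (5),
$$\dot H/S^2\ge(1-v^2)\big[(1-\beta)(1+3\beta)-1-\beta\big]=(1-v^2)\,\beta\,(1-3\beta)\ge0.\qquad∎$$

The third lemma analyzes the tournament. We state it for general budgets, for reuse in Section 4. It relies on Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^a$ with probability at most $e^{-a}$.

**Lemma 3.** *Run Algorithm 1 with any budgets and tilts such that, for all $i$ and all $\theta,\theta'\in\Theta$, with $s=s(\theta,\theta')$,*
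$$\mathbb E\Big[\exp\big\{tJ_\theta(x_i)+sJ_{\theta'}(x_i)-C_s(D_{\theta+\theta'}(x_i))\big\}\,\Big|\,\mathcal F_{i-1}\Big]\le1.\tag{7}$$
*Then (4) holds for every tier $\theta\le\gamma$.*

*Proof.* Fix a possible duel between $(j,\theta)$ and $(k,\theta')$ with $j<k$. Let $D_i=D_{\theta+\theta'}(x_i)$, and let $\phi_i$ be the $i$-th score in $T_n$.

Suppose the first claim is true. When $D_i>0$, (1) shows that the argument of $\phi_i$ has conditional mean at least $(\theta+\theta')/2-b(x_i)=D_i/2$. Lemma 1 then gives
$$\mathbb E[e^{-s\phi_i}\mid\mathcal F_{i-1},x_i]\le e^{-C_s(D_i)},$$
which also holds trivially when $D_i=0$. By (7),
$$e^{I_n(\theta)-sT_n}=\prod_{i\le n}e^{-s\phi_i+tJ_\theta(x_i)+sJ_{\theta'}(x_i)}$$
is a supermartingale. It is at least $e^{I_n(\theta)}$ whenever the first claim loses.

If the second claim is true, the other half of Lemma 1 shows in the same way that
$$e^{I_n(\theta')+tT_n}=\prod_{i\le n}e^{t\phi_i+tJ_\theta(x_i)+sJ_{\theta'}(x_i)}$$
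is a supermartingale. It is at least $e^{I_n(\theta')}$ whenever the second claim loses.

Now let $\theta\le\gamma$ be a tier. If $\hat k_n\ne k^\star$, the true claim $(k^\star,\theta)$ lost to one of its $(K-1)|\Theta|$ possible opponents. Ville's inequality and a union bound give (4). ∎

*Proof of Theorem 1.* Lemma 2 with $c=2b(x_i)$ makes the exponent in (7) nonpositive. This proves (a).

For (b), first let $\gamma\ge1/N$ and take $\theta=\lfloor N\gamma\rfloor/N$. Since $\ell'(m)\le m$, we have $I_n(\theta)\ge I_n(\gamma)-n\gamma/N$. Condition on the contexts and apply (a) with $a=I_n(\theta)$. Then average, using $\mathbb Ee^{-I_n(\gamma)}=e^{-nE_{\rm T}(\gamma)}$.

If $\gamma<1/N$, then $E_{\rm T}(\gamma)\le\gamma^2/2\le\gamma/N$, and the bound is trivial. ∎

### 3.3 Certified Exploitation

An engine must also decide when to stop paying for counterfactual runs. The same scores give a test that can be repeated after every record.

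Fix $\delta\in(0,1)$, and enumerate the rational points $(h_l,s_l)_{l\ge1}$ of $(0,\infty)\times(0,1)$. With $(h,s)=(h_l,s_l)$, define
$$W^{jk}_{n,l}=\sum_{i\le n}\Big[t\,\phi_{s,D_h(x_i)}\big(z_i^{jk}-h/2\big)+C_s(D_h(x_i))\Big],\qquad a_l=\log\frac{(K-1)\,l(l+1)}\delta .$$
Kernel $j$ is *certified* at time $n$ if, for every $k\ne j$, some $l\le n$ has $W^{jk}_{n,l}\ge a_l$. Let $\tau$ be the first time at which some kernel is certified.

**Theorem 2 (Certified Exploitation).** *Under (V) or (G), for every adaptive history, the probability that a suboptimal kernel is ever certified is at most $\delta$. For i.i.d. records and every $\gamma>0$,*
$$\limsup_{\delta\to0}\ \sup_{P\in\mathcal P_\gamma}\frac{\mathbb E_P\tau}{\log(1/\delta)}\le\frac1{E_{\rm KL}(\gamma)}.$$

*Proof.* Let $j\ne k^\star$. By (1), $z_i^{jk^\star}-h/2$ has conditional mean at most $b(x_i)-h/2$. This equals $-D_h(x_i)/2$ when $D_h(x_i)>0$. By Lemma 1, $\exp W^{jk^\star}_{n,l}$ is a supermartingale. Ville's inequality bounds the probability of a wrong certificate by $(K-1)\sum_le^{-a_l}=\delta$.

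Now fix $l$ with $h=h_l\le\gamma$. By (1), Lemma 1 and $C_s\ge0$, each $k\ne k^\star$ satisfies
$$\mathbb E\exp\{-(s/t)W^{k^\star k}_{n,l}\}\le e^{-n\Lambda_s(h)}.$$
For $n\ge l$, Markov's inequality gives
$$\Pr(\tau>n)\le(K-1)\exp\{sa_l/t-n\Lambda_s(h)\}.$$
Summing the smaller of this bound and $1$ yields $\mathbb E\tau\le sa_l/(t\Lambda_s(h))+O(1)$, where the $O(1)$ term depends on neither $\delta$ nor $P$. Divide by $\log(1/\delta)$ and let $\delta\to0$. Then let $s\downarrow0$ and $h\uparrow\gamma$ through the rationals. ∎

## 4 Optimality

This section answers five questions.

- Which error exponents are attainable by any rule?
- What does it cost not to know the gap?
- Can exploration end sooner?
- Would CAKE's weighted averages suffice?
- Are $L$ and $\sigma$ needed?

Records are i.i.d. throughout. Competing rules may know $\mu$.

**Hard instances.** From a law of $(x,Z)$ we build an instance by setting $y_1=-\sigma Z$ and $y_2=\sigma Z$, and giving all other kernels a sufficiently large constant latency. A common offset can be added to all latencies without effect.

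For $\theta,\theta'>0$, put $c=(\theta-\theta')/2$ and $D=D_{\theta+\theta'}(x)$. Define $P_+$ and $P_-$ by drawing $x\sim\mu$ and then drawing $Z$ as follows.

- Under (G), $Z\sim\mathcal N(c\pm D/2,\,1)$.
- Under (V), $Z$ equals $c+\cosh u$ with probability $e^{\pm u}/(2\cosh u)$, and equals $c-\cosh u$ otherwise.

In both cases $Z$ has conditional variance $1$ and conditional mean $c\pm D/2$. This mean is $(L/\sigma)$-Lipschitz, and at $q$ it equals $\theta$ or $-\theta'$ respectively. So $P_+\in\mathcal P_\theta$ has best kernel 1, and $P_-\in\mathcal P_{\theta'}$ has best kernel 2.

Let $\xi=\log(dP_+/dP_-)$. Then $\xi=D(Z-c)$ under (G), and $\xi$ takes the values $\pm2u$ under (V). Direct calculation gives
$$\mathbb E_{P_+}e^{-s\xi}=e^{-\Lambda_s(\theta+\theta')},\qquad \mathrm{KL}(P_+\|P_-)=\mathrm{KL}(P_-\|P_+)=E_{\rm KL}(\theta+\theta').\tag{8}$$

**Change of measure.** Suppose $\mathrm{KL}(R\|P)<\infty$ and $\eta>0$. Uniformly over events $G$ determined by $n$ records and independent randomization,
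$$R^n(G)\le e^{n(\mathrm{KL}(R\|P)+\eta)}P^n(G)+o(1).\tag{9}$$
To see this, split $G$ according to whether $\log(dR^n/dP^n)$ exceeds $n(\mathrm{KL}(R\|P)+\eta)$, and apply the weak law of large numbers.

### 4.1 All Attainable Exponents

**Theorem 3.** *Assume (V) or (G). Let $\Gamma\subseteq(0,\infty)$ be nonempty, and let $E:\Gamma\to(0,\infty)$ be any function. Some rule has $\mathcal E\ge E$ on $\Gamma$ if and only if, for all $\theta,\theta'\in\Gamma$, there is $s\in(0,1)$ with*
$$\Lambda_s(\theta+\theta')\ge(1-s)E(\theta)+sE(\theta').\tag{10}$$
*In particular, the optimal exponent for a known gap $\gamma$ is*
$$E_{\rm known}(\gamma)=-\log\int e^{-\ell((\gamma-b(x))_+)}\,d\mu(x).$$

*Proof. Sufficiency.* For each rational $r$, choose a countable subset of $\Gamma_r=\{\theta\in\Gamma:E(\theta)\ge r\}$ such that every point of $\Gamma_r$ is at least some chosen point. Enumerate the union of these subsets.

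With $n$ records, run Algorithm 1 on the first $n$ enumerated tiers, or on all of them if there are fewer. Use the constant budgets $J_\theta\equiv E(\theta)$ and the tilts supplied by (10). Condition (7) is then exactly (10).

Given $\gamma\in\Gamma$ and a rational $r\in(0,E(\gamma))$, some tier $\theta\le\gamma$ with $E(\theta)\ge r$ is eventually in use. From then on, Lemma 3 bounds the error on $\mathcal P_\gamma$ by $(K-1)ne^{-nr}$. Hence $\mathcal E(\gamma)\ge E(\gamma)$.

*Necessity.* Fix $\theta,\theta'\in\Gamma$ and abbreviate $\Lambda_s=\Lambda_s(\theta+\theta')$. Define
$$\Psi(s)=\Lambda_s-tE(\theta)-sE(\theta'),\qquad dR_s=e^{\Lambda_s-s\xi}\,dP_+.$$
The variable $\xi$ has all exponential moments, so differentiating (8) gives $\partial_s\Lambda_s=\mathbb E_{R_s}\xi$. It follows that
$$\mathrm{KL}(R_s\|P_+)=E(\theta)+\Psi(s)-s\Psi'(s),\qquad \mathrm{KL}(R_s\|P_-)=E(\theta')+\Psi(s)+t\Psi'(s).$$

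Let $s$ maximize $\Psi$ on $[0,1]$. Then $s\Psi'(s)\ge0\ge t\Psi'(s)$. Suppose $\Psi(s)<0$. The two divergences are then strictly below $E(\theta)$ and $E(\theta')$, respectively.

One of the events $\{\hat k_n\ne1\}$ and $\{\hat k_n\ne2\}$ has $R_s^n$-probability at least $1/2$ for infinitely many $n$. By (9), either $\mathcal E(\theta)<E(\theta)$ or $\mathcal E(\theta')<E(\theta')$, a contradiction. So $\Psi(s)\ge0$. Finally, $s\in(0,1)$ because $\Psi(0)$ and $\Psi(1)$ are negative.

*Known gap.* For $\Gamma=\{\gamma\}$, (2) turns (10) into $E(\gamma)\le\Lambda_{1/2}(2\gamma)=E_{\rm known}(\gamma)$. ∎

Replacing $L$ by $2L$ turns $E_{\rm known}$ into $E_{\rm T}$. So at every gap, default TIER attains the best exponent available to a rule that is told the gap but faces twice the Lipschitz constant.

### 4.2 The Price of an Unknown Gap

For small gaps, this doubling cannot be avoided.

**Theorem 4.** *Assume (V) or (G).*

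*(a) Every consistent rule satisfies, for all $\gamma>0$,*
$$\mathcal E(\gamma)\le E_{\rm KL}(\gamma)\le(1+\gamma^2)E_{\rm T}(\gamma).$$

*(b) Suppose $L>0$ and $\mu\{\rho(x,q)\le r\}\sim c_\mu r^d$ as $r\to0$, with $c_\mu,d>0$. Then, as $\Delta\to0$,*
$$E_{\rm known}(\gamma)\sim\frac{c_\mu\,(\Delta/2)^{d+2}}{(d+1)(d+2)\,\sigma^2L^d},\qquad E_{\rm T}(\gamma)\sim E_{\rm KL}(\gamma)\sim2^{-d}E_{\rm known}(\gamma).$$

*Proof.* (a) Take the hard instances with $\theta=\gamma$. Consistency gives $P_-^n(\hat k_n\ne1)\to1$. By (8) and (9), $\mathcal E(\gamma)\le E_{\rm KL}(\gamma+\theta')$. Let $\theta'\downarrow0$.

For $j=1,2$, put $V_j=\frac12\int(\gamma-jb)_+^2\,d\mu$. For $0\le m\le\gamma$,
$$1-e^{-\ell(m)}\ge1-(1+m^2)^{-1/2}\ge\frac{m^2}{2(1+\gamma^2)}.$$
Since $-\log x\ge1-x$, this gives $E_{\rm T}\ge V_2/(1+\gamma^2)$ and $E_{\rm known}\ge V_1/(1+\gamma^2)$. By (2), $E_{\rm KL}\le V_2$, which completes (a).

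(b) TIER with $N=n$ is consistent, so (a) gives $E_{\rm T}\le E_{\rm KL}$. Jensen's inequality gives $E_{\rm known}\le V_1$. Thus $E_{\rm known}\sim V_1$ and $E_{\rm T}\sim E_{\rm KL}\sim V_2$. Finally,
$$V_j=\int_0^\gamma(\gamma-a)\,\mu\{jb\le a\}\,da\sim c_\mu\Big(\frac\sigma{jL}\Big)^d\frac{\gamma^{d+2}}{(d+1)(d+2)}.\qquad∎$$

The constants in (b) are the same in both noise models. For small gaps, assuming sub-Gaussian noise therefore gains nothing to first order.

### 4.3 Sample Efficiency

The constant in Theorem 2 is exact at every gap.

**Theorem 5.** *Assume (V) or (G). For each $\delta$, let a procedure stop at time $\tau_\delta$ and name a kernel. Suppose that, on every instance with a positive gap, it stops and errs with probability at most $\delta$. Then for every $\gamma>0$,*
$$\liminf_{\delta\to0}\ \sup_{P\in\mathcal P_\gamma}\frac{\mathbb E_P\tau_\delta}{\log(1/\delta)}\ge\frac1{E_{\rm KL}(\gamma)}.$$

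*Proof.* Take the hard instances with $\theta=\gamma$, fix $\eta>0$, and let
$$n=\Big\lfloor\frac{\log(1/\delta)}{E_{\rm KL}(\gamma+\theta')+2\eta}\Big\rfloor.$$
Let $G$ be the event that the procedure stops by time $n$ and names kernel 1. Then $P_-^n(G)\le\delta$, so (8) and (9) give $P_+^n(G)\to0$.

Hence $P_+^n(\tau_\delta\le n)\le P_+^n(G)+\delta\to0$, and $\mathbb E_{P_+}\tau_\delta\ge(1-o(1))n$. Let $\eta$ and $\theta'$ tend to zero. ∎

### 4.4 Weighted Averages

The only kernel that CAKE may exploit is the minimizer of its weighted average. The $1/n$ rate proved for this minimizer in [1] is tight.

**Proposition 1.** *Assume (V). Fix $\gamma>0$ and a bandwidth $h$, and let $w(x)=e^{-\rho(x,q)^2/h^2}$. There is $c>0$ such that, for all $n$, the rule $\arg\min_k\sum_iw(x_i)y_{i,k}$ has worst-case error at least $c/n$ on $\mathcal P_\gamma$.*

*Proof.* Choose $w_0\in(0,1]$ with $\mu\{w\ge w_0\}\ge1/2$, and put $M=\gamma+(\gamma+1)n/w_0$. Independently of $x$, let $Z=\gamma-M$ with probability $1/(1+M^2)$, and let $Z=\gamma+1/M$ otherwise. Then $Z$ has mean $\gamma$ and variance $1$.

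A single record with $w(x_i)\ge w_0$ and $Z_i=\gamma-M$ forces
$$\sum_iw(x_i)Z_i\le(n-1)(\gamma+1)-n(\gamma+1)<0,$$
so kernel 1 is not selected. Such a record occurs with probability at least $1-\big(1-\frac1{2(1+M^2)}\big)^n\ge c/n$. ∎

### 4.5 Hyperparameters

**Proposition 2.** *Assume (V).*

*(a) Suppose a rule is consistent for all values of $\sigma$. Then on some fixed instance, its error does not decay exponentially. If $\mu\{q\}=0$, the same holds for a rule that is consistent for all values of $L$.*

*(b) Suppose $\mu\{\rho(x,q)\le r\}\ge cr^d$ for some $c>0$ and all small $r$. For every sequence $\alpha_n\to\infty$, there is a rule using neither $L$ nor $\sigma$ whose error on each instance is at most $e^{-n/\alpha_n}$ for all large $n$.*

*Proof.* (a) By consistency and (9), it suffices to find an instance $P$ and instances $R_M$, with a different best kernel, such that $\mathrm{KL}(R_M\|P)\to0$ as $M\to\infty$.

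For unknown $\sigma$, let $Z-1$ have the unit-variance density $\frac2\pi(1+z^2)^{-2}$ under $P$, independently of $x$. Under $R_M$, subtract $M$ from $Z$ with probability $2/M$. The mean becomes $-1$ and the variance stays finite. Shifting the density by $M$ multiplies it by at most $(2+2M^2)^2$. By convexity of the divergence,
$$\mathrm{KL}(R_M\|P)\le\frac4M\log(2+2M^2)\to0.$$

For unknown $L$, let $Z\sim\mathcal N(1,1)$ under $P$. Under $R_M$, change the conditional mean to $1-(2-M\rho(x,q))_+$, which is $-1$ at $q$. The divergence is at most $2\mu\{\rho(x,q)\le2/M\}$, which tends to zero.

(b) Let $\lambda_n=\max\{1,\log\min(\alpha_n,n)\}$. Run TIER with $N=n$ and with $\lambda_n$ in place of both $L$ and $\sigma$. These are eventually valid bounds, and the normalized gap becomes $\gamma_n=\Delta/(2\lambda_n)$.

The lower bound $E_{\rm T}\ge V_2/(1+\gamma_n^2)$ from the proof of Theorem 4 gives $E_{\rm T}\ge c'\lambda_n^{-d-2}$ for large $n$, where $c'>0$ depends on the instance. By Theorem 1(b), the error is eventually at most
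$$(K-1)n^2\exp\{\gamma_n-c'n\lambda_n^{-d-2}\}\le\exp\{-ne^{-\lambda_n}\}\le e^{-n/\alpha_n}.\qquad∎$$

## 5 Related Work

The problem and its assumptions are those of Zhao and Marcus [1]. The closest statistical result under these assumptions is by Ben-Hamou and Guyader [2]. They prove rate-optimal exponential deviation bounds for Lipschitz regression with i.i.d. records and bounded variance, using a known lower bound on the mass of balls.

For $L=1$, their kernel estimator (Proposition 8 there) gives a selection exponent of the form in Theorem 4(b), with denominator $(4e^{2/3})^{d+2}$. We show that the optimal small-gap denominators are $(d+1)(d+2)$ for a known gap and $2^d(d+1)(d+2)$ for an unknown one. For $d=2$, these three numbers are about 3684, 12 and 48.

Van Parys and Zwart [3] recently determined the fixed-margin exponent for mean estimation over moment classes. For bounded variance it is our function $\ell$. Their estimator is tuned to the margin, and they note that its guarantee extends to martingale data. Their bounded-variance result corresponds to the case $L=0$, $|\Gamma|=1$ of Theorem 3.

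Korostelev [4] found exact large-deviation asymptotics for pointwise Lipschitz and Hölder regression with Gaussian noise; see also [5]. Triangular weights like $D_h$ are familiar from Gaussian inference over Lipschitz classes [6], and exponential rates for plug-in classifiers appear in [7]. To our knowledge, the simultaneous bound of Theorem 1, the region of Theorem 3 and the factor $2^d$ are new.

Several of our tools come from earlier work.

- Bounding a score between logarithms of quadratics is Catoni's idea [8], optimized in [3]. Catoni also showed that Chebyshev's bound is essentially tight for the sample mean, which Proposition 1 adapts.
- Nishiyama [9] proved that two-point laws minimize Rényi divergences of the orders used here, given means and variances. His result identifies the value $C_s$, and his proof uses a root count for a cubic like ours. Lemma 1 supplies an explicit monotone score that attains this value.
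- Selection by pairwise tests with offsets follows Birgé [10]; see also [11].
- The tilting argument in Theorem 3 is the classical trade-off between two simple hypotheses [12], extended to finitely many by Tuncel [13]. The first bound in Theorem 4(a) uses Bahadur's argument [14].
- Section 3.3 follows Robbins's approach to sequential tests through weighted families of supermartingales [15]. Optimal fixed-confidence selection with heavy tails and no contexts is treated in [16]. The unknown-variance obstruction in Proposition 2 is in the spirit of [17].

## 6 Conclusion

Bounded variance is enough for exponentially reliable kernel selection, even when the gap is unknown and the history is collected adaptively. For i.i.d. histories, we determined all attainable worst-case exponents, the small-gap price $2^d$ of not knowing the gap, and the asymptotic number of records needed before exploitation.

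Like the theorem they strengthen, these results concern the decision at a fixed query context. They do not bound total workload latency, and we have not measured TIER inside an engine. Our lower bounds use dependent timings across kernels, so better constants may be possible when the timings are known to be independent.

## References

[1] Z. Zhao and R. Marcus. Piece of CAKE: Adaptive execution engines via microsecond-scale learning. arXiv:2602.04181, 2026.

[2] A. Ben-Hamou and A. Guyader. On deviation probabilities in non-parametric regression with heavy-tailed noise. arXiv:2301.10498.

[3] B. P. G. van Parys and B. Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.

[4] A. Korostelev. A minimaxity criterion in nonparametric regression based on large-deviations probabilities. *Annals of Statistics* 24(3):1075–1083, 1996.

[5] A. P. Korostelev and S. L. Leonov. Minimax Bahadur efficiency for small confidence levels. *Problems of Information Transmission* 32(4):303–313, 1996.

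[6] T. B. Armstrong and M. Kolesár. Optimal inference in a class of regression models. *Econometrica* 86(2), 2018.

[7] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics* 35(2), 2007.

[8] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP, Probabilités et Statistiques* 48(4), 2012.

[9] T. Nishiyama. Tight lower bounds for α-divergences under moment constraints and relations between different α. arXiv:2105.12972, 2021.

[10] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'IHP, Probabilités et Statistiques* 42(3), 2006.

[11] A. Goldenshluger, A. Juditsky and A. Nemirovski. Hypothesis testing by convex optimization. *Electronic Journal of Statistics* 9(2), 2015.

[12] R. E. Blahut. Hypothesis testing and information theory. *IEEE Transactions on Information Theory* 20(4), 1974.

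[13] E. Tuncel. On error exponents in hypothesis testing. *IEEE Transactions on Information Theory* 51(8), 2005.

[14] R. R. Bahadur. On the asymptotic efficiency of tests and estimates. *Sankhyā* 22, 1960.

[15] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* 41(5), 1970.

[16] S. Agrawal, S. Juneja and P. Glynn. Optimal δ-correct best-arm selection for heavy-tailed distributions. arXiv:1908.09094.

[17] P. Glynn and S. Juneja. Selecting the best system and multi-armed bandits. arXiv:1507.04564.
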